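\documentclass{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\SL}{\textup{SL}}
\newcommand{\SSL}{\textup{SSL}}
\newcommand{\EID}{\mathrm{Err}_{\textup{ID}}}
\newcommand{\EOOD}{\mathrm{Err}_{\textup{OOD}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp Thresholds for the Robustness of\\ Self-supervised Learning to Dataset Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

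\begin{abstract}
Self-supervised learning (SSL) loses less from class imbalance than supervised learning (SL). Liu, HaoChen, Gaidon and Ma explained this in a $d$-dimensional model with two frequent classes and one rare class. Their theorem states that with at most $d^{1/5}$ rare examples, SL features have squared correlation $O(d^{-1/10})$ with a transferable direction that SSL recovers. We solve this model to first order, including constants, for every rare-class size and a range of noise and signal levels. First, the true order of the SL correlation in their regime is $d^{-7/10}\log^{5/4}d$, and two further regimes follow as the rare class grows. We also find the exact recovery error of SSL, and show that no rotation-equivariant method of the same sublinear feature dimension improves on it, even with labels. Second, we turn these formulas into downstream errors. SL features become useful for the rare class at $\Theta(d^{3/10}/\log^{1/4}d)$ rare examples, while SSL features are useful with a single one. The threshold comes from noise memorized on the \emph{frequent} classes, and no polynomial amount of frequent data removes it. Third, we prove that a larger rare-class margin lowers the threshold to $d^{1/5}$.
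\end{abstract}

\section{Introduction}

Pre-training data are often long-tailed, so it matters how much a representation suffers when some classes are rare. \citet{liu2022} found that self-supervised representations suffer less than supervised ones. Their explanation is that the frequent classes contain features which do not help to tell them apart, but which transfer to the rare classes. SSL learns these features, and SL has little reason to.

They support this with a theorem on a three-class model in $\Real^d$ with one transferable direction $e_2$. Suppose that the frequent classes have polynomially many examples and the rare class has $n_3\le d^{1/5}$. Their Theorem~3.1 states that, with probability $1-O(e^{-d^{1/10}})$,
\begin{align}\label{eq:old}
\|W_{\SL}e_2\|^2\le O(d^{-1/10})\qquad\text{and}\qquad \|\Pi_{\SSL}e_2\|\ge 1-O(d^{-1/5}).
\end{align}
Here $W$ is a learned feature matrix and $\Pi$ is the projection onto its row span.

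The two bounds in~\eqref{eq:old} concern different quantities. A linear head can rescale a small feature, so the first bound does not show that SL loses any information about $e_2$. The theorem also does not say how many rare examples SL needs.

How large is the advantage of SSL, and when does it end? We answer both questions by computing the learned features to first order. One might expect the answer to depend only on how well the rare examples estimate their own mean, which would put the threshold at $d^{1/5}$. The actual exponent is $3/10$. Although the frequent classes may have far more than $d$ examples, the network memorizes their most extreme members, and this noise enters the very feature that represents the rare class.

Our contributions are the following. (1) We replace both bounds in~\eqref{eq:old} by asymptotic equalities, valid for all rare-class sizes, and compare the two methods in the same metric (Theorem~\ref{thm:main}). (2) We derive the limiting downstream errors and the threshold at which the gap closes (Corollary~\ref{cor:error}). (3) We quantify how a class-dependent margin moves this threshold (Theorem~\ref{thm:margin}).

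\section{Problem Formulation}\label{sec:setup}

We use the data model and the two algorithms of \citet{liu2022}.

\textbf{Data distribution.} Fix orthonormal $e_1,e_2\in\Real^d$. The pre-training set has $n_y$ independent examples from class $y\in\{1,2,3\}$, generated as
\[
x=e_1-q\tau e_2+\rho\xi\quad(y=1),\qquad x=-e_1-q\tau e_2+\rho\xi\quad(y=2),\qquad x=e_2+\rho\xi\quad(y=3),
\]
where the coin $q$ is uniform on $\{0,1\}$ and $\xi\sim\mathcal N(0,I)$. Put $n=n_1+n_2$. We let $d\to\infty$ and assume, for fixed $a,b,\kappa$, that
\begin{align}\label{eq:regime}
\rho=d^{-a},\quad \tau=d^{b},\quad a,b>0,\quad a+b<\tfrac12,\qquad n_1,n_2=d^{\kappa+o(1)},\quad\kappa>1-a,\qquad 1\le n_3\le n.
\end{align}
The setting of~\eqref{eq:old} is $a=b=1/5$, with $\kappa$ large and $n_3\le d^{1/5}$. For numerical quantities, $A\sim B$ means $A=(1+o(1))B$.

\textbf{Algorithm formulations.} The feature dimension is $m\ge3$. SL minimizes $\|W_1^\top W_1\|_F^2+\|W_2^\top W_2\|_F^2$ over $W_1\in\Real^{m\times d}$ and $W_2\in\Real^{3\times m}$, subject to
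\begin{align}\label{eq:margin}
(W_2W_1x)_y\ge (W_2W_1x)_{c}+1\quad\text{for all training pairs $(x,y)$ and all $c\neq y$},
\end{align}
and returns $W_{\SL}=W_1$. SSL returns a minimizer $W_{\SSL}\in\Real^{m\times d}$ of
\[
-\widehat{\Exp}\ip{W(x+\xi)}{W(x+\xi')}+\tfrac12\|W^\top W\|_F^2,
\]
where $x$ is a uniformly chosen training input and $\xi,\xi'$ are fresh, independent, centered perturbations.

\textbf{In-domain (ID) evaluation.} $\EID(W)$ is the infimum, over linear heads $H\in\Real^{3\times m}$, of the error of $x\mapsto\arg\max_y(HWx)_y$ when the three classes are equally likely. Ties count as errors. As in \citet{liu2022}, the head is a linear map. This restriction matters, because a head with an intercept can separate the three classes using $e_1$ alone.

\textbf{Out-of-domain (OOD) evaluation.} To measure transfer without restricting the head, consider the task $x=ye_2+\rho\xi$ with $y$ uniform on $\{\pm1\}$. $\EOOD(W)$ is the smallest error of \emph{any} classifier that sees only the frozen features $Wx$.

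\section{Analysis}\label{sec:analysis}

\subsection{Exact Asymptotics of the Learned Features}

The answer is expressed through two Gaussian tail levels,
\[
t=\sqrt{2(\kappa-1+a)\log d},\qquad t'=\sqrt{2(\kappa-1+2a+2b)\log d},
\]
and the quantities
\begin{align}\label{eq:defs}
h=\frac{n_3}{n_3+\rho^2d},\qquad \mu_0=\frac{\rho\,(t'-t)}{\tau},\qquad \mu=\max\{h,\mu_0\},\qquad \sigma^2=h+\frac{9\rho}{2t}.
\end{align}

\textbf{Main intuitions.} The SL features span two directions. One is close to $e_1$. The other is a vector $v$ that separates the rare class from the rest, and three effects determine it.
\begin{itemize}
\item The rare examples contribute $\bar x/\|\bar x\|^2$, where $\bar x$ is their mean. This vector has $e_2$-component about $h$ and squared norm about $h$.
\item Roughly $\rho d$ frequent examples lie more than $t$ standard deviations toward the decision boundary. Memorizing them is cheaper than scaling up the weight on $e_1$. This adds $9\rho/(2t)$ to $\|v\|^2$ and carries no signal.
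\item An $e_2$-component of size $\mu_0$ spares the network from memorizing most of the extreme examples with $q=1$. So $\ip{v}{e_2}$ does not fall below $\mu_0$, however small $n_3$ is.
\end{itemize}
Together these suggest $\ip{v}{e_2}\sim\mu$ and $\|v\|\sim\sigma$, which is what we prove.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:regime}, and fix $0<\delta<\min\{2a/3,\,1-2a-2b\}$. With probability at least $1-O(e^{-d^{\delta}})$, the following hold.
\begin{itemize}
\item The SL problem is feasible, and for every $m\ge3$ each of its solutions satisfies
\begin{align}\label{eq:SL}
\|W_{\SL}e_2\|^2\sim\sqrt{\frac23}\,\frac{\mu^2}{\sigma},\qquad \|\Pi_{\SL}e_2\|^2\sim\frac{\mu^2}{\sigma^2}.
\end{align}
\item Let $\psi=(n_1-n_2)/n$. For every $m\ge3$,
\begin{align}\label{eq:SSL}
1-\|\Pi_{\SSL}e_2\|^2\le(1+o(1))R,\qquad\text{where } R=\frac{4\rho^2d}{(2-\psi^2)\,\tau^2n}.
\end{align}
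\end{itemize}
Moreover, let $m=o(d)$. Consider any rule that sees the inputs, labels and coins and returns a subspace $V$ of dimension at most $m$. Suppose that it is rotation-equivariant: applying an orthogonal map to all inputs applies the same map to $V$. Then $\dist(e_2,V)^2\ge(1-o(1))R$ with probability $1-O(e^{-d^\delta})$. In particular, \eqref{eq:SSL} is then an asymptotic equality.
\end{theorem}

For $a=b=1/5$ we may take $\delta=1/10$, so Theorem~\ref{thm:main} implies~\eqref{eq:old} with the same probability. Table~\ref{tab} lists the three regimes of SL. Throughout the range $n_3\le d^{1/5}$ covered by~\eqref{eq:old}, the leading term does not depend on $n_3$. The little that SL learns about $e_2$ there comes from the frequent classes.

\begin{table}[h]
\centering
\begin{tabular}{l|cc|c}
\toprule
Rare-class size & $\|W_{\SL}e_2\|^2$ & $\|\Pi_{\SL}e_2\|^2$ & $1-\|\Pi_{\SSL}e_2\|^2$\\
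\midrule
$n_3\le d^{1/5}$ \citep{liu2022} & $O(d^{-1/10})$ & no bound & $O(d^{-1/5})$\\
\midrule
$n_3\le d^{1/5}L^{1/2}$ & $d^{-7/10}L^{5/4}$ & $d^{-3/5}L^{3/2}$ & $d^{1/5}/n$\\
$d^{1/5}L^{1/2}\le n_3\le d^{2/5}L^{-1/2}$ & $n_3^2\,d^{-11/10}L^{1/4}$ & $n_3^2\,d^{-1}L^{1/2}$ & $d^{1/5}/n$\\
$n_3\ge d^{2/5}L^{-1/2}$ & $h^{3/2}$ & $h$ & $d^{1/5}/n$\\
\bottomrule
\end{tabular}
\caption{\textbf{Theorem~\ref{thm:main} for $a=b=1/5$.} Here $L=\log d$, $h=n_3/(n_3+d^{3/5})$, $\kappa>4/5$ and $m=o(d)$. The last three rows give exact orders.}
\label{tab}
\end{table}

The proof is in Appendix~\ref{app:main}. Comparing the SL solution with an explicit feasible classifier, as \citet{liu2022} do, locates it only up to an error of order at least $\sqrt\rho$. This is much larger than $\mu_0$. We use such a comparison to show that, for small $h$, there are only $d^{1-\Omega(1)}$ support vectors. Their noise vectors are then nearly orthogonal even when $n\gg d$. This lets us compute the dual variables of an auxiliary problem from which the direction $e_2$ has been removed. A stability argument then restores $e_2$ with error $o(\mu)$.

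\subsection{Downstream Errors}

Let $\bar\Phi(x)=\Pr(\mathcal N(0,1)>x)$.

\begin{corollary}\label{cor:error}
In the setting of Theorem~\ref{thm:main}, with probability $1-O(e^{-d^\delta})$, both errors of $W_{\SSL}$ are $o(1)$, while
\begin{align}\label{eq:errors}
\EOOD(W_{\SL})=\bar\Phi\Big(\frac{\mu}{\rho\sigma}\Big)+o(1),\qquad \EID(W_{\SL})=\frac13\,\bar\Phi\Big(\frac{\mu}{\rho\sigma}\Big)+o(1).
\end{align}
If $b>a/2$, the argument of $\bar\Phi$ may be replaced by $n_3/n_\star$, where
\[
n_\star=\frac{3\rho^{7/2}d}{\sqrt{2t}}.
\]
If $b\le a/2$, both errors of $W_{\SL}$ are $o(1)$ for every $n_3\ge1$.
\end{corollary}

For $a=b=1/5$ we get $n_\star=\Theta(d^{3/10}/\log^{1/4}d)$. When $n_3=o(n_\star)$, no head on the SL features asymptotically beats random guessing on the OOD task, and the best linear probe has ID error $1/6+o(1)$. Increasing $\kappa$ changes only the constant in $n_\star$.

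The corollary also marks the limits of the phenomenon. Within~\eqref{eq:regime}, a non-vanishing gap occurs for some $n_3\ge1$ if and only if $b>a/2$ and $a<2/7$. When $b\le a/2$, SL learns enough of the label-irrelevant direction from the frequent classes. The proof is in Appendix~\ref{app:error}.

\section{Improving SL on Imbalanced Datasets with a Larger Margin}\label{sec:margin}

Duplicating or reweighting the rare examples leaves the constraints~\eqref{eq:margin} unchanged. A larger margin for the rare class \citep{cao2019,kini2021} does change them. It should amplify the contribution of the rare examples relative to the memorized noise. Let $W_{\SL}^\Gamma$ be the feature matrix obtained when the margin $1$ in~\eqref{eq:margin} is replaced by $\Gamma$ for examples with $y=3$.

\begin{theorem}\label{thm:margin}
In the setting of Theorem~\ref{thm:main}, let $1\le\Gamma\le\max\{1,\sqrt{\rho/h}\}$. With probability $1-O(e^{-d^\delta})$, formulas~\eqref{eq:SL} and~\eqref{eq:errors} hold for $W_{\SL}^\Gamma$ with
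\begin{align}\label{eq:defsG}
\mu=\max\{\Gamma h,\mu_0\},\qquad \sigma^2=\Gamma^2h+\frac{9\rho}{2t}.
\end{align}
If $b>a/2$ and $\Gamma=\max\{1,\sqrt{\rho/h}\}$, the argument of $\bar\Phi$ may be replaced by $\sqrt{n_3/(\rho^4d)}$.
\end{theorem}

For $a=b=1/5$, this choice lowers the threshold from $n_\star$ to $d^{1/5}$. Below $d^{1/5}$ the advantage of SSL remains.

\section{Related Work}

\subsection{Supervised Learning with Dataset Imbalance}

The closest analysis on the supervised side is that of \citet{mor2025}. They identify majority-class noise as the reason that max-margin classifiers fail on minority classes, and show that margin adjustment counteracts it. They work with a dimension much larger than the sample size, and every example is a support vector in their approximation; see \citet{hsu2021} for this phenomenon. \citet{kini2021} and \citet{lyu2025} treat sample sizes proportional to the dimension. In our setting $n$ may be any large power of $d$, and the support vectors form a vanishing, data-dependent fraction of the sample. Identifying them is what produces the terms $9\rho/(2t)$ and $\mu_0$.

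\citet{shamir2022} showed that, when $d\gg n$, nearly orthogonal noise turns a hard-margin problem into a low-dimensional squared hinge problem. Lemma~\ref{lem:frequent} uses this idea on the support set alone. The near-orthogonality it needs is the restricted isometry property of \citet{candes2005}.

\subsection{Self-supervised Learning}

We take the model, the reduction of SL to a linear max-margin problem, and the reduction of SSL to principal component analysis from \citet{liu2022}. We know of no earlier sharpening of their theorem. \citet{ji2023} and \citet{xue2023} study which features linear contrastive models learn with and without labels. \citet{liao2026} analyze contrastive training dynamics when features have unequal frequencies. These works use other models and objectives. The order of the rate in~\eqref{eq:SSL} is familiar from spiked covariance models \citep{nadler2008}, and that part of our proof uses standard perturbation and invariance arguments.

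\section{Conclusion}

We have determined, to first order, what supervised and self-supervised pre-training learn in the model of \citet{liu2022}, and what this means for downstream error. Their explanation holds over a polynomially larger range of rare-class sizes than they proved, and the end of this range is set by overfitting on the frequent classes. Our results are asymptotic and concern linear features with Gaussian noise. It remains open whether the same mechanism governs nonlinear networks.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the supervised part for every margin $\Gamma$ allowed in Theorem~\ref{thm:margin}, with $\mu$ and $\sigma$ as in~\eqref{eq:defsG}. Note that $\Gamma^2h\le\max\{h,\rho\}$, and that $\Gamma=1$ whenever $h\ge\rho$.

\textbf{Conventions.} An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $d^{O(1)}e^{-d^\delta}$. The allowed range of $\delta$ is open, so the polynomial factor is harmless. All estimates below hold w.h.p.\ for large $d$. Each $o(1)$ is bounded by a deterministic sequence, and $C$ denotes a constant. An estimate proved for every fixed tolerance $\eta>0$ also holds for some $\eta=o(1)$, by a diagonal argument. Matrix norms are Frobenius norms unless marked otherwise. Set
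\[
L=\log d,\qquad \ell=2d^{\delta/2},\qquad \varepsilon=\rho\ell,\qquad \lambda=\rho^2d,\qquad t_\nu=\sqrt{2(\kappa-\nu)L}.
\]
Then $t=t_{1-a}$ and $t'=t_{1-2a-2b}$. The restriction on $\delta$ gives
\begin{align}\label{eq:slack}
\varepsilon^{3/2}\le\rho\, d^{-\Omega(1)},\qquad \ell/\sqrt d=o(\rho/\tau),\qquad 2\delta<1-a.
\end{align}

Let $G_{c,q}$ index the examples of class $c\in\{1,2\}$ with coin $q$, and let $G_3$ index the rare examples. We condition on the coins, and may assume $|G_{c,q}|\sim n_c/2$. Put $s_1=1$ and $s_2=-1$. Let $z_i$ be the projection of $\rho\xi_i$ onto $\{e_1,e_2\}^\perp$, and let $Z_S$ be the matrix with rows $z_i$, $i\in S$.

We use the following standard tail bounds without comment. If $\xi$ is standard Gaussian in dimension $d-O(1)$ and $p$ is independent of it, then $\|\xi\|^2\sim d$ and $|\ip{p}{\xi}|\le\ell\|p\|$. The projection of $\xi/\|\xi\|$ onto an independent $k$-dimensional subspace has squared norm $O((k+\ell^2)/d)$.

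\subsection{Preliminary lemmas}

The first lemma collects the other Gaussian estimates that we need.

\begin{lemma}\label{lem:gauss}
\textup{(a)} Let $\ell^2\le K\le d/L^2$. Simultaneously for all index sets $S$ with $|S|\le K$,
\[
\|Z_SZ_S^\top-\lambda I\|_{\rm op}\le C\lambda\sqrt{KL/d},\qquad \sum_{i\in S}\ip{\xi_i}{e_2}^2\le CKL.
\]
In \textup{(b)} and \textup{(c)}, let $g_1,\dots,g_N$ be independent standard normals, with $N=d^{\kappa+o(1)}$.

\textup{(b)} For fixed $\nu\in(\delta,\kappa)$, we have $\#\{i:g_i\ge t_\nu\}=d^{\nu+o(1)}$ and $\sum_i(g_i-t_\nu)_+^2\le d^{\nu+o(1)}$.

\textup{(c)} If a possibly data-dependent $T$ satisfies $\sum_i(g_i-T)_+\sim2\rho d$, then $T\sim t$ and $\sum_i(g_i-T)_+^2\sim4\rho d/t$.
\end{lemma}

\begin{proof}
(a) For $k\le D$, the singular values of a $k\times D$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt D$, except with probability $2e^{-x^2/2}$ \citep[Theorem II.13]{davidson2001}. Apply this to $Z_S/\rho$ and to the vector $(\ip{\xi_i}{e_2})_{i\in S}$ with $x^2=CKL$. Then take a union bound over at most $(2n+1)^K$ sets.

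(b) The count is binomial with mean $d^{\nu+o(1)}$, so the Chernoff bound applies. Let $\varphi$ be the normal density. For $T\ge0$,
\[
\Exp\, e^{(g-T)_+^2/4}\le1+\int_0^\infty e^{x^2/4}\varphi(T+x)\,dx\le1+e^{-T^2/2}.
\]
So the sum of squares exceeds $x$ with probability at most $\exp(-x/4+Ne^{-t_\nu^2/2})$, and $Ne^{-t_\nu^2/2}=d^{\nu+o(1)}$.

(c) As $x\to\infty$, we have $\Exp(g-x)_+\sim\varphi(x)/x^2$ and $\Exp(g-x)_+^2\sim2\varphi(x)/x^3$. Fix $\eta\in(0,1)$, and define $T_\pm$ by $N\,\Exp(g-T_\pm)_+=(2\mp\eta)\rho d$. Then
\[
T_\pm\sim t,\qquad N\,\Exp(g-T_\pm)_+^2\sim2(2\mp\eta)\rho d/t.
\]
Replacing $g_i$ by $\min\{g_i,\ell\}$ changes these means negligibly, and w.h.p.\ changes none of the $g_i$. The truncated summands lie in $[0,\ell^2]$. By the Chernoff bound, each of the four sums is within a factor $1\pm1/L$ of its mean, except with probability $\exp(-d^{1-a-\delta-o(1)})$. This is small enough by~\eqref{eq:slack}. Both sums are monotone in the threshold. Hence $T\in[T_-,T_+]$, and the sum of squares at $T$ lies between those at $T_\pm$. Let $\eta\to0$.
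\end{proof}

Next we reduce SL to a convex problem. Let $\one_1,\one_2,\one_3$ be the standard basis of $\Real^3$. Put $\Gamma_1=\Gamma_2=1$, $\Gamma_3=\Gamma$, and
\[
\cK_y=\{f\in\Real^3: f_y-f_c\ge\Gamma_y\text{ for all }c\neq y\},\qquad \pi_y(f)=\operatorname{Proj}_{\cK_y}(f)-f.
\]
The \emph{solution} of a dataset is the matrix $W\in\Real^{3\times d}$ of least norm with $Wx_i\in\cK_{y_i}$ for all $i$. We set it to zero if the constraints are infeasible.

\begin{lemma}\label{lem:kkt}
Let $W$ be the solution of a feasible dataset. Every optimal network satisfies $W_1^\top W_1=(W^\top W)^{1/2}$. Moreover, $W=\sum_i\beta_ix_i^\top$ for vectors $\beta_i\in\Real^3$ whose coordinates sum to zero. These vanish unless a constraint of example $i$ is tight, and $\sum_i\|\beta_i\|\le\sqrt2\,\|W\|^2$. For every $f\in\Real^3$,
\begin{align}
\ip{\beta_i}{Wx_i-f}&\le\|\beta_i\|\dist(f,\cK_{y_i}),\label{eq:vi}\\
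\|\lambda\beta_i-\pi_{y_i}(f)\|&\le\|Wx_i-\lambda\beta_i-f\|.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
The network objective equals $2\|W_2W_1\|^2+\|W_1W_1^\top-W_2^\top W_2\|^2$. By the singular value decomposition, every $3\times d$ matrix has a factorization for which the second term vanishes. So an optimal network has $W_2W_1=W$ and $W_1W_1^\top=W_2^\top W_2$, as observed by \citet{liu2022}. It follows that $W^\top W=(W_1^\top W_1)^2$.

The KKT conditions give $\beta_i=\sum_{c\ne y_i}\alpha_{ic}(\one_{y_i}-\one_c)$, with multipliers $\alpha_{ic}\ge0$ supported on tight constraints. Thus $\|W\|^2=\sum_{i,c}\alpha_{ic}\Gamma_{y_i}$, which bounds $\sum_i\|\beta_i\|$. Also $\ip{\beta_i}{Wx_i-f}\le0$ for all $f\in\cK_{y_i}$. Applying this to the projection of an arbitrary $f$ gives~\eqref{eq:vi}. The same inequality says that $Wx_i$ is the projection of $Wx_i-\lambda\beta_i$ onto $\cK_{y_i}$, that is, $\lambda\beta_i=\pi_{y_i}(Wx_i-\lambda\beta_i)$. Since $\cK_y$ is closed and convex, $\pi_y$ is $1$-Lipschitz, and~\eqref{eq:lip} follows.
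\end{proof}

The rows of a solution sum to zero, so we can write
\[
W=uw^\top+rv^\top,\qquad u=(1,-1,0)^\top,\quad r=\tfrac13(-1,-1,2)^\top,\qquad \|W\|^2=2\|w\|^2+\tfrac23\|v\|^2.
\]
An input $x$ of class $c\in\{1,2\}$ has margin $\ip{s_cw-v}{x}$ against class $3$, and margin $2s_c\ip{w}{x}$ against the other frequent class. A rare input has margins $\ip{v\pm w}{x}$. Define $P_c=\ip{w-s_cv}{e_1}$.

We compare three datasets.
\begin{itemize}
\item $\cD$ is the full dataset, with solution $W$.
\item $\cD^\circ$ consists of $G_{1,0}\cup G_{2,0}$, with solution $W^\circ$.
\item $\cD'$ consists of $\cD^\circ$ and the rare examples with their signal removed. Its inputs are $x_i'=x_i$ on $G_{1,0}\cup G_{2,0}$ and $x_i'=\rho\xi_i$ on $G_3$. Its solution is $W'$.
\end{itemize}
We decorate $w,v,P_c,\beta_i$ in the same way, and set the coefficients of absent examples to zero.

\subsection{The supervised learning part}

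We begin with a coarse description of all three solutions.

\begin{lemma}\label{lem:coarse}
Consider $\cD$, or consider $\cD'$ or $\cD^\circ$ with $h\le\varepsilon^{1/3}$. Let $v^*=\Gamma\bar x/\|\bar x\|^2$, where $\bar x$ is the mean rare input of the dataset, and let $v^*=0$ for $\cD^\circ$. The dataset is feasible, and its solution satisfies
\[
\|w-e_1\|^2+\|v-v^*\|^2\le C\varepsilon,\qquad P_1,P_2\ge1-C\varepsilon.
\]
For $\cD$ and $\cD'$ we have $\|v^*\|^2\sim\Gamma^2h$ and $\ip{v^*}{e_1}=O(\varepsilon)$. For $\cD$ we also have $\ip{v^*}{e_2}\sim\Gamma h$.
\end{lemma}

\begin{proof}
The noise in $\bar x$ is $\mathcal N(0,\rho^2I/n_3)$. Hence $\|\bar x\|^2\sim1/h$ and $\ip{\bar x}{e_1}=O(\varepsilon)$, and for $\cD$ also $\ip{\bar x}{e_2}\sim1$. This proves the claims about $v^*$.

Let $W^*=ue_1^\top+rv^{*\top}$. For a rare input $x$, the Gaussian vector $x-\bar x$ is independent of $\bar x$, so $\ip{v^*\pm e_1}{x}=\Gamma+O(\varepsilon)$. Frequent inputs are independent of $v^*$. Their margins under $W^*$ are $2+O(\varepsilon)$ and $1+q\tau\ip{v^*}{e_2}+O(\varepsilon)$. The case $q=1$ occurs only in $\cD$, where $\ip{v^*}{e_2}>0$. So $(1+C\varepsilon)W^*$ is feasible, and $\|W\|^2\le\|W^*\|^2+C\varepsilon$.

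Let $\mathcal E=\|W-W^*\|$. Averaging all rare constraints gives $\ip{v}{\bar x}\ge\Gamma$, so $\ip{v-v^*}{v^*}\ge0$. The latter is trivial for $\cD^\circ$. The mean of $G_{c,0}$ is $s_ce_1+\zeta_c$, where $\|\zeta_c\|^2\le C\lambda/n_c\le\varepsilon$ and $\|W^*\zeta_c\|\le C\varepsilon$. Averaging its constraints against class $3$ gives
\[
P_c\ge1-C\varepsilon-C\mathcal E\sqrt\varepsilon.
\]
Since $\ip{w}{e_1}=(P_1+P_2)/2$, we obtain
\[
\mathcal E^2=\|W\|^2-\|W^*\|^2-4(\ip{w}{e_1}-1)-\tfrac43\ip{v-v^*}{v^*}\le C\varepsilon+C\mathcal E\sqrt\varepsilon.
\]
Thus $\mathcal E^2\le C\varepsilon$, and the bound on $P_c$ follows.
\end{proof}

This lemma will suffice when $h>\varepsilon^{1/3}$. \emph{In Lemmas~\ref{lem:sparse}--\ref{lem:restore} we assume $h\le\varepsilon^{1/3}$}, so that $h\sim n_3/\lambda$. Define
\[
g_i=-s_c\ip{\xi_i}{e_1}\quad(i\in G_{c,0}\cup G_{c,1}),\qquad T_c=\frac{P'_c-1}{\rho P'_c}.
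\]
Let $S$ consist of $G_3$, all $i$ for which one of $\beta_i,\beta_i',\beta_i^\circ$ is nonzero, and all $i\in G_{c,0}$ with $g_i\ge T_c$ for $c=1,2$. The next lemma shows that $S$ is small.

\begin{lemma}\label{lem:sparse}
Let $\theta_0=\varepsilon L^2$ if $h\le\varepsilon L$, and $\theta_0=\varepsilon^{1/3}L$ otherwise. There is a deterministic $\theta=\theta_0d^{o(1)}\ge\theta_0$ such that
\begin{align}\label{eq:S}
|S|\le\theta d,\qquad n_3\le\theta\lambda,\qquad\sum_{i\in S}\ip{\rho\xi_i}{e_2}^2\le\theta\lambda.
\end{align}
Moreover, for all vectors $(\gamma_i)_{i\in S}$ in $\Real^3$, with $B=\sum_i\gamma_iz_i^\top$ and $\|\gamma\|^2=\sum_i\|\gamma_i\|^2$,
\begin{align}\label{eq:rip}
\|B\|^2=(1+o(1))\lambda\|\gamma\|^2,\qquad \sum_{i\in S}\|Bz_i-\lambda\gamma_i\|^2\le\theta\lambda^2\|\gamma\|^2.
\end{align}
\end{lemma}

\begin{proof}
Write $\theta_0=d^{-\omega+o(1)}$, where $0<\omega<a$. Clearly $n_3\le\theta_0\lambda$. By Lemma~\ref{lem:gauss}(a), it is enough to prove $|S|\le d^{1-\omega+o(1)}$. This is trivial if $\kappa\le1-\omega$. Otherwise fix $1-\omega<\nu<\nu'<\kappa$.

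Fix one of the three solutions, a group $G_{c,q}$ of its dataset, and one of the two competing classes. The corresponding constraints read $\ip{\bar p}{x_i}\ge1$, where $\bar p$ is $s_cw-v$ or $2s_cw$. By Lemma~\ref{lem:coarse}, $\bar p=P(s_ce_1+p)$ with $P>0$, $p\perp e_1$ and $\|p\|^2\le\theta_0$. So the constraints are equivalent to
\begin{align}\label{eq:tail}
g_i-T\le\ip{p}{\xi_i}\quad(i\in G_{c,q}),\qquad\text{where } T=\frac{\ip{\bar p}{s_ce_1-q\tau e_2}-1}{\rho P}.
\end{align}
For the constraints of $W'$ against class $3$, this $T$ equals $T_c$. It therefore suffices to count the indices for which~\eqref{eq:tail} is tight or $g_i\ge T$.

Call $i$ \emph{exceptional} if $|\ip{p}{\xi_i}|>1$, and let $K=\lceil3\theta_0d\rceil$. By Lemma~\ref{lem:gauss}(a), the sum of $\ip{p}{\xi_i}^2$ over any $K$ indices is at most $2d\|p\|^2<K$. So fewer than $K$ indices are exceptional.

By Lemma~\ref{lem:gauss}(b), more than $K$ indices of the group have $g_i\ge t_\nu$. One of them is not exceptional, so~\eqref{eq:tail} gives $T\ge t_\nu-1$. Every non-exceptional index that we are counting then has
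\[
g_i\ge T-1\ge t_\nu-2\ge t_{\nu'}.
\]
The count is therefore at most $K+d^{\nu'+o(1)}$. Sum over the finitely many choices above, and let $\nu'\downarrow1-\omega$.
\end{proof}

We now compute the coefficients of $W'$, starting with the rare examples.

\begin{lemma}\label{lem:rare}
We have $\sum_{i\in G_3}\|\lambda\beta_i'-\Gamma r\|^2=o(\Gamma^2n_3)$ and $\|W'e_2\|=o(\rho/\tau)$.
\end{lemma}

\begin{proof}
Let $\gamma=\beta'-\beta^\circ$ and $\Delta=W'-W^\circ=\sum_i\gamma_ix_i'^\top$. Then $\|\Delta\|^2=\sum_i\ip{\gamma_i}{\Delta x_i'}$. Each frequent term is nonpositive, by~\eqref{eq:vi} applied to both solutions.

For $i\in G_3$, independence gives $\|W^\circ x_i'\|=O(\varepsilon)$. Since $\pi_3(0)=\Gamma r$ and $\|r\|<1$, we have $\dist(W^\circ x_i',\cK_3)\le\Gamma$. By~\eqref{eq:rip} and~\eqref{eq:vi},
\[
\tfrac12\lambda\|\gamma\|^2\le\|\Delta\|^2\le\Gamma\sqrt{n_3}\,\|\gamma\|,\qquad\text{so}\qquad\lambda\|\gamma\|\le2\Gamma\sqrt{n_3}.
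\]
Now apply~\eqref{eq:lip} with $f=0$. For $i\in G_3$ we have $\|x_i'-z_i\|=O(\varepsilon)$, and $\|\Delta\|=O(1)$. Hence
\[
\|\lambda\beta_i'-\Gamma r\|\le\|W'x_i'-\lambda\beta_i'\|\le\|\Delta z_i-\lambda\gamma_i\|+O(\varepsilon).
\]
By~\eqref{eq:rip}, the sum of squares is at most $C(\theta\Gamma^2+\varepsilon^2)n_3$, which proves the first claim.

The law of $\cD'$ is invariant under orthogonal maps that fix $e_1$. The solution is unique, so its law is invariant too. Thus the component of each row of $W'$ in $e_1^\perp$ is spherically symmetric. This gives $\|W'e_2\|=O(\ell/\sqrt d)$, and~\eqref{eq:slack} finishes the proof.
\end{proof}

The next lemma measures the noise memorized on the frequent classes.

\begin{lemma}\label{lem:frequent}
We have $\|v'\|\sim\sigma$ and $\ip{v'}{e_1}=o(\sigma)$. If $h\le\varepsilon L$, then also $P_c'-1\sim\rho t$ for $c=1,2$.
\end{lemma}

\begin{proof}
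If $h>\varepsilon L$, then $\Gamma=1$ and $\sigma^2\sim h$, so Lemma~\ref{lem:coarse} gives the claims. Assume $h\le\varepsilon L$, so that $\theta=\varepsilon d^{o(1)}$.

\emph{Step 1: the coefficients.} For $i\in G_{c,0}$, let $f_i=\ip{x_i}{e_1}W'e_1$. Since $\ip{x_i}{e_1}=s_c(1-\rho g_i)$, the margin of $f_i$ against class $3$ is
\[
P_c'(1-\rho g_i)=1-\rho P_c'(g_i-T_c).
\]
Its other margin is $2+o(1)$, and moving along $\one_c-\one_3$ only increases it. Hence
\[
\pi_c(f_i)=\tfrac12\rho P_c'\,(g_i-T_c)_+\,(\one_c-\one_3).
\]
Let $\epsilon_i=\lambda\beta_i'-\pi_c(f_i)$, which vanishes for $i\notin S$. By~\eqref{eq:lip},
\[
\|\epsilon_i\|\le\|W'z_i-\lambda\beta_i'\|+|\ip{\rho\xi_i}{e_2}|\,\|W'e_2\|.
\]
By Lemma~\ref{lem:coarse}, the restriction of $W'$ to $e_1^\perp$ has squared norm at most $\theta$. In particular $\lambda\|\beta'\|^2\le2\theta$. Using~\eqref{eq:S}, \eqref{eq:rip} and~\eqref{eq:slack}, we get
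\begin{align}\label{eq:eps}
\sum_i\|\epsilon_i\|^2\le C\theta^2\lambda=o(\lambda\rho/t),\qquad \sum_i\|\epsilon_i\|\le C\sqrt{\theta d}\cdot\theta\sqrt\lambda=\frac{C\lambda\theta^{3/2}}{\rho}=o(\lambda).
\end{align}

\emph{Step 2: the thresholds.} Let $M_c=\frac{\rho P_c'}{2\lambda}\sum_{i\in G_{c,0}}(g_i-T_c)_+$. We have $\ip{x_i'}{e_1}=s_c+O(\varepsilon)$ on $G_{c,0}$ and $\ip{x_i'}{e_1}=O(\varepsilon)$ on $G_3$. Also $\sum_i\|\beta_i'\|=O(1)$ by Lemma~\ref{lem:kkt}. Therefore Lemma~\ref{lem:coarse} and~\eqref{eq:eps} give
\[
u+o(1)=W'e_1=\sum_i\beta_i'\ip{x_i'}{e_1}=M_1(\one_1-\one_3)-M_2(\one_2-\one_3)+o(1).
\]
So $M_c\sim1$. Since $P_c'\sim1$, this says $\sum_{i\in G_{c,0}}(g_i-T_c)_+\sim2\rho d$. By Lemma~\ref{lem:gauss}(c), $T_c\sim t$, and hence $P_c'-1=\rho P_c'T_c\sim\rho t$.

\emph{Step 3: the norm.} Lemma~\ref{lem:gauss}(c) with~\eqref{eq:eps}, and Lemma~\ref{lem:rare}, give for the third coordinates
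\[
\lambda\sum_{i\in G_{c,0}}(\beta'_i)_3^2\sim\frac1\lambda\cdot\frac{\rho^2}{4}\cdot\frac{4\rho d}{t}=\frac\rho t,\qquad \lambda\sum_{i\in G_3}(\beta_i')_3^2\sim\frac49\Gamma^2h.
\]
The vector $v'$ is $3/2$ times the third row of $W'$. By~\eqref{eq:rip}, its projection onto $\{e_1,e_2\}^\perp$ has squared norm asymptotic to
\[
\frac94\Big(\frac49\Gamma^2h+\frac{2\rho}{t}\Big)=\sigma^2.
\]
The remaining components are $\ip{v'}{e_1}=(P_2'-P_1')/2=o(\rho t)$ and $\ip{v'}{e_2}=o(\rho/\tau)$. Both are $o(\sigma)$.
\end{proof}

Finally we put back the rare signal and the examples with $q=1$. To leading order, this changes only the action of the solution on $e_2$.

\begin{lemma}\label{lem:restore}
We have $\|W-W'-\mu\,re_2^\top\|=o(\mu)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$, and set
\[
\tilde\mu=(1+\eta)\mu,\qquad \widetilde W=W'+\tilde\mu\,re_2^\top,\qquad\Delta=W-\widetilde W,\qquad\gamma=\beta-\beta'.
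\]
We have $W-W'=\sum_i\gamma_ix_i^\top+(\sum_{i\in G_3}\beta_i')e_2^\top$. By Lemma~\ref{lem:rare}, $\sum_{i\in G_3}\beta_i'=\Gamma h\,r+o(\Gamma h)$. Therefore
\begin{align}\label{eq:energy}
\|\Delta\|^2=\sum_i\ip{\gamma_i}{\Delta x_i}-(\tilde\mu-\Gamma h)\ip{r}{\Delta e_2}+o(\mu)\|\Delta\|.
\end{align}
The restriction of $\Delta$ to $\{e_1,e_2\}^\perp$ is $\sum_i\gamma_iz_i^\top$, so~\eqref{eq:rip} gives $\sqrt\lambda\,\|\gamma\|\le2\|\Delta\|$.

\emph{Step 1: the examples of $\cD'$.} For these, \eqref{eq:vi} applied to both solutions gives $\ip{\gamma_i}{Wx_i-W'x_i'}\le0$. Thus
\[
\ip{\gamma_i}{\Delta x_i}\le\|\gamma_i\|\,\|\widetilde Wx_i-W'x_i'\|.
\]
The vector $\widetilde Wx_i-W'x_i'$ equals $\tilde\mu\ip{\rho\xi_i}{e_2}r$ on $G_{c,0}$. On $G_3$ it equals $W'e_2+\tilde\mu\ip{x_i}{e_2}r=O(\mu)$. By~\eqref{eq:S} and Cauchy--Schwarz, these examples contribute at most $C\mu\sqrt{\theta\lambda}\,\|\gamma\|\le o(\mu)\|\Delta\|$ to~\eqref{eq:energy}.

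\emph{Step 2: the examples with $q=1$.} Let $p_c=s_cw'-v'-\tilde\mu e_2$, which has norm $1+o(1)$. The matrix $\widetilde W$ is independent of the examples in $G_{c,1}$. So, given $\cD'$, the variables $\tilde g_i=-\ip{p_c}{\xi_i}/\|p_c\|$ for $i\in G_{c,1}$ are independent standard normals. By Lemma~\ref{lem:rare}, $\tau\|W'e_2\|=o(\rho)$. Hence the margin of $\widetilde Wx_i$ against the other frequent class is $2+o(1)$, and its margin against class $3$ is
\begin{align}\label{eq:shifted}
1-\rho\|p_c\|(\tilde g_i-\widetilde T_c),\qquad\text{where }\widetilde T_c=\frac{P_c'-1+\tau\tilde\mu+o(\rho)}{\rho\|p_c\|}.
\end{align}
If $h\le\varepsilon L$, Lemma~\ref{lem:frequent} gives $\widetilde T_c\sim t+\tau\tilde\mu/\rho$, and $t+\tau\tilde\mu/\rho\ge t'+\eta(t'-t)$. If $h>\varepsilon L$, the bound $P_c'\ge1-C\varepsilon$ gives $\widetilde T_c/\sqrt L\to\infty$. In both cases $\widetilde T_c\ge t_\nu$ for some fixed $\nu\in(\delta,1-2a-2b)$. By Lemma~\ref{lem:gauss}(b),
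\[
\sum_{i\in G_{c,1}}\dist(\widetilde Wx_i,\cK_c)^2\le\rho^2\sum_{i\in G_{c,1}}(\tilde g_i-t_\nu)_+^2\le\rho^2d^{\nu+o(1)}=o(\rho^2\lambda/\tau^2)=o(\lambda\mu^2).
\]
Here $\gamma_i=\beta_i$, so by~\eqref{eq:vi} these examples also contribute at most $o(\mu)\|\Delta\|$. We have shown
\begin{align}\label{eq:energy2}
\|\Delta\|^2\le o(\mu)\|\Delta\|-(\tilde\mu-\Gamma h)\ip{r}{\Delta e_2}.
\end{align}

\emph{Step 3: the last term.} If $\mu=\Gamma h$, then $\tilde\mu-\Gamma h=\eta\mu$, and~\eqref{eq:energy2} gives $\|\Delta\|\le(\eta+o(1))\mu$.

Otherwise $\mu=\mu_0$ and $h\le\varepsilon L$, so $\widetilde T_c\sim t'+\eta(t'-t)$. Fix $\nu'\in(1-2a-2b,\,1-a)$ with $t_{\nu'}\ge t'-\eta(t'-t)$. The set $J=\{i\in G_{c,1}:\tilde g_i\ge t_{\nu'}\}$ has size $d^{\nu'+o(1)}$. On $J$, the margin~\eqref{eq:shifted} is at most $1+3\eta\rho(t'-t)=1+3\eta\tau\mu$, while that of $W$ is at least $1$. The mean $\bar x_J$ of these inputs therefore satisfies
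\[
\ip{\one_c-\one_3}{\Delta\bar x_J}\ge-3\eta\tau\mu.
\]
By Lemma~\ref{lem:gauss}(a), the mean of the $z_i$ over $J$ has norm $O(\sqrt{\lambda/|J|})=o(\tau)$. Since $\tau\to\infty$, it follows that $\|\bar x_J+\tau e_2\|=o(\tau)$. Hence
\[
\ip{\one_3-\one_c}{\Delta e_2}\ge-3\eta\mu-o(1)\|\Delta\|\qquad(c=1,2).
\]
Now $r=\frac13\sum_{c=1}^2(\one_3-\one_c)$ and $0\le\tilde\mu-\Gamma h\le2\mu$. So~\eqref{eq:energy2} yields $\|\Delta\|^2\le o(\mu)\|\Delta\|+4\eta\mu^2$.

In either case $\|\Delta\|\le3\sqrt\eta\,\mu$, and so $\|W-W'-\mu re_2^\top\|\le4\sqrt\eta\,\mu$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (supervised learning part)]
We claim that, for every $h$,
\begin{align}\label{eq:structure}
\|w-e_1\|=o(1),\quad\ip{w}{e_2}=o(\mu),\quad\|v\|\sim\sigma,\quad\ip{v}{e_1}=o(\sigma),\quad\ip{v}{e_2}\sim\mu.
\end{align}
If $h>\varepsilon^{1/3}$, then $\mu=h\sim\sigma^2$ and $\sqrt\varepsilon=o(h)$, so this follows from Lemma~\ref{lem:coarse}. If $h\le\varepsilon^{1/3}$, then $\mu=o(\sigma)$, and it follows from Lemmas~\ref{lem:coarse} and \ref{lem:rare}--\ref{lem:restore}.

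Let $F\in\Real^{2\times d}$ have rows $\sqrt2\,w^\top$ and $\sqrt{2/3}\,v^\top$, so that $W^\top W=F^\top F$. By Lemma~\ref{lem:kkt},
\[
W_{\SL}^\top W_{\SL}=F^\top(FF^\top)^{-1/2}F,\qquad\Pi_{\SL}=F^\top(FF^\top)^{-1}F.
\]
By~\eqref{eq:structure}, $\ip{w}{v}=o(\sigma)$. So $FF^\top$ lies between $(1\pm o(1))\diag(2,\frac23\sigma^2)$ in the positive semidefinite order. Both the inverse and the inverse square root reverse this order. Hence
\[
\|W_{\SL}e_2\|^2\sim\sqrt2\,\ip{w}{e_2}^2+\sqrt{\frac23}\,\frac{\ip{v}{e_2}^2}{\sigma},\qquad\|\Pi_{\SL}e_2\|^2\sim\ip{w}{e_2}^2+\frac{\ip{v}{e_2}^2}{\sigma^2}.
\]
Since $\sigma=O(1)$, the terms involving $w$ are negligible, and~\eqref{eq:SL} follows.
\end{proof}

\subsection{The self-supervised learning part}

\begin{proof}[Proof of Theorem~\ref{thm:main} (self-supervised learning part)]
Let $X$ have the training inputs as rows, and put $M=X^\top X$ and $E=[e_1,e_2]$. Write
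\[
X=AE^\top+\rho\Xi=UE^\top+Z.
\]
Here $A$ has rows $(s_c,-q\tau)$ or $(0,1)$, the matrix $\Xi$ is standard Gaussian, $U=XE$, and $Z$ has rows $z_i$. The matrices $U$ and $Z$ are independent, and the entries of $U-A$ are $O(\varepsilon)$. Let $D=\diag(1,\tau)$. For both $\Sigma=U^\top U$ and $\Sigma=A^\top A$,
\[
\frac1nD^{-1}\Sigma D^{-1}=\begin{pmatrix}1&-\psi/2\\-\psi/2&1/2\end{pmatrix}+o(1).
\]
The matrix on the right has determinant $(2-\psi^2)/4\ge1/4$. Therefore
\begin{align}\label{eq:Sigma}
\|D\Sigma^{-1}D\|=O(1/n),\qquad\lambda(\Sigma^{-1})_{22}\sim R.
\end{align}

\emph{Upper bound.} Up to an additive constant, the SSL objective is $\frac12\|W^\top W-M/(n+n_3)\|^2$. By the Eckart--Young theorem, the row span of $W_{\SSL}$ is the leading eigenspace of $M$ of dimension $\min\{m,\operatorname{rank}M\}$. Let $Q$ project onto the orthogonal complement of the top two eigenvectors. It suffices to bound $\|Qe_2\|^2$.

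Since $UE^\top$ has rank two, we have $\|QM\|_{\rm op}\le\|Z\|_{\rm op}^2\le C\rho^2(n+d)=o(n)$. Take $\Sigma=U^\top U$ and $Y=QED$. Multiply the identity $ME=E\Sigma+Z^\top U$ by $Q$ on the left and by $\Sigma^{-1}D$ on the right. As $Q$ commutes with $M$, this gives
\[
Y=(QM)\,Y\,(D^{-1}\Sigma^{-1}D)-QZ^\top U\Sigma^{-1}D.
\]
By~\eqref{eq:Sigma} and $\tau\ge1$, the first term has norm $o(\|Y\|)$. Given $U$, column $j$ of $Z^\top U\Sigma^{-1}D$ is an isotropic Gaussian vector in $\{e_1,e_2\}^\perp$. Its squared norm is asymptotic to $\lambda(D\Sigma^{-1}D)_{jj}$. It follows that $\|Y\|=O(\sqrt{\lambda/n})=O(\tau\sqrt R)$. Reading off the second column now gives $\tau\|Qe_2\|\le(1+o(1))\tau\sqrt R$, which proves~\eqref{eq:SSL}. The first column gives $\|Qe_1\|=o(1)$, which we use in Appendix~\ref{app:error}.

\emph{Lower bound.} Let $\widehat E=X^\top A(A^\top A)^{-1}=[e_1+\zeta_1,\,e_2+\zeta_2]$, and let $\mathcal H$ be its column span. Each $\zeta_j$ is an isotropic Gaussian vector. By~\eqref{eq:Sigma}, $\|\zeta_1\|=o(1)$ and $\|\zeta_2\|^2\sim R=o(1)$. The direction of $\zeta_2$ has inner product $o(1)$ with $e_1$ and $e_2$, and hence with the nearly orthonormal columns of $\widehat E$. So
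\[
\dist(e_2,\mathcal H)^2=\dist(\zeta_2,\mathcal H)^2\sim R.
\]
Next, $X=A\widehat E^\top+\rho(I-A(A^\top A)^{-1}A^\top)\Xi$, and the second term is independent of $\widehat E$. Given $\widehat E$, the law of the inputs is therefore invariant under orthogonal maps that fix $\mathcal H$ pointwise. By equivariance, so is the law of $V$.

Let $V_0$ be the projection of $V$ onto $\mathcal H^\perp$. Given $\widehat E$, it is a rotation-invariant random subspace of $\mathcal H^\perp$ of dimension at most $m$. It thus captures only a fraction $O((m+\ell^2)/d)=o(1)$ of the squared norm of the component of $e_2$ in $\mathcal H^\perp$. Since $V\subseteq\mathcal H\oplus V_0$,
\[
\dist(e_2,V)^2\ge\dist(e_2,\mathcal H\oplus V_0)^2\ge(1-o(1))R.
\]
The nonzero eigenvalues of $M$ are almost surely distinct. So the row span of $W_{\SSL}$ is almost surely unique and equivariant, and the lower bound applies to it.
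\end{proof}

\section{Proofs of Corollary~\ref{cor:error} and Theorem~\ref{thm:margin}}\label{app:error}

The following lemma converts alignment with $e_2$ into downstream error.

\begin{lemma}\label{lem:error}
Let $\Pi$ project onto the row span of a feature matrix $W$. Then $\EOOD(W)=\bar\Phi(\|\Pi e_2\|/\rho)$. Suppose that the span also contains a vector $w$ and a unit vector $\hat v$ with
\[
\|w-e_1\|=o(1),\quad\ip{\hat v}{e_1}=o(1),\quad\ip{\hat v}{e_2}\sim\|\Pi e_2\|>0,\quad\ip{w}{e_2}=o(\ip{\hat v}{e_2}).
\]
Then $\EID(W)=\frac13\bar\Phi(\|\Pi e_2\|/\rho)+o(1)$.
\end{lemma}

\begin{proof}
Observing $Wx$ is equivalent to observing $\Pi x$. The first claim is the Bayes error for two isotropic Gaussians in the row span with means $\pm\Pi e_2$.

For any linear head, logit $3$ minus logit $1$ equals $\ip{p}{x}$ for some $p$ in the row span. On the rare class it is nonpositive with probability at least $\bar\Phi(\|\Pi e_2\|/\rho)$. This gives the lower bound on $\EID$.

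For the upper bound, subtract an $o(1)$ multiple of $\hat v$ from $w$ so that $w\perp e_2$. Choose $\eta\to0$ with $\rho+|\ip{\hat v}{e_1}|=o(\eta)$, and use the logits
\[
\big(\eta\ip{w}{x},\ -\eta\ip{w}{x},\ \ip{\hat v}{x}\big).
\]
On a frequent test point, with probability $1-o(1)$, the correct logit is at least $\eta/2$ and the other two are smaller. Here we use that the shift $-q\tau e_2$ can only lower the third logit. On a rare test point, an error means
\[
\ip{\hat v}{e_2}/\rho+\ip{\hat v}{\xi}\le\eta|\ip{w}{\xi}|,
\]
which has probability $\bar\Phi(\ip{\hat v}{e_2}/\rho)+o(1)$. Finally, $\bar\Phi((1+o(1))x)=\bar\Phi(x)+o(1)$ uniformly in $x\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
For SSL, apply Lemma~\ref{lem:error} with $w=\Pi_{\SSL}e_1$ and $\hat v=\Pi_{\SSL}e_2/\|\Pi_{\SSL}e_2\|$. For SL, apply it with $w$ and $v/\|v\|$ from~\eqref{eq:structure}. This proves~\eqref{eq:errors}, and does so for every allowed $\Gamma$.

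Now let $\Gamma=1$ and $\chi=\mu/(\rho\sigma)$. If $h\ge\rho/t^2$, both $\chi$ and $n_3/n_\star$ tend to infinity. If $h<\rho/t^2$, then $\sigma^2\sim9\rho/(2t)$ and $h\sim n_3/\lambda$, so
\[
\chi\sim\max\Big\{\frac{n_3}{n_\star},\ \frac{\sqrt{2t}\,(t'-t)}{3\tau\sqrt\rho}\Big\}.
\]
The second entry is $\Theta(d^{a/2-b}L^{3/4})$. It tends to zero if $b>a/2$, and to infinity if $b\le a/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Formulas~\eqref{eq:SL} and~\eqref{eq:errors} have been proved above for every allowed $\Gamma$. For the largest one, $\sigma^2\sim\Gamma^2h=\max\{h,\rho\}$. Hence
\[
\frac{\mu}{\rho\sigma}\sim\max\Big\{\frac{\sqrt h}{\rho},\ \frac{\mu_0}{\rho\sigma}\Big\}.
\]
The second entry is $O(d^{a/2-b}\sqrt L)=o(1)$ when $b>a/2$. If $h\le\rho$, the first entry is asymptotic to $\sqrt{n_3/(\rho^4d)}$. If $h>\rho$, both it and $\sqrt{n_3/(\rho^4d)}$ tend to infinity.
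\end{proof}

\end{document}
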